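# How Much Can a Low-pass Filter Help? The Exact Privacy-Utility Constant of Filtered DPSGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passing privatized gradients through a low-pass filter is a cheap way to improve differentially private SGD (DPSGD). Its existing analysis assumes that the gradients along the trajectory are suitably correlated. We remove this assumption and determine exactly what the best linear time-invariant filter, of any order, achieves in the worst case. For $L$-smooth non-convex losses with initial gap $\Delta$, noise variance $\sigma^2$ and $T$ steps, DPSGD and heavy-ball momentum reach squared gradient norm $\sqrt2\,\sigma\sqrt{L\Delta/T}$. The best filter replaces $\sqrt2$ by exactly $11/8$. If the curvature lies in $[-\ell,L]$, the optimal constant is $(3v+5)/(v+2)^{3/2}$, where $v^3-3v=2L/\ell$, so the gain grows like $(L/\ell)^{1/6}$. An explicit first-order filter with one buffer attains the optimum, and higher orders bring nothing more.

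## 1 Introduction

DPSGD (Abadi et al., 2016) protects training data by clipping gradients and adding Gaussian noise, and this noise limits the quality of the trained model. Zhang, Bu, Hong and Razaviyayn (2024) observed that the noise is white while the gradient varies slowly. Their method, DOPPLER, passes the privatized gradients through a recursive low-pass filter before each update. This costs no privacy and improves accuracy in their experiments.

Their theory predicts a constant-factor gain over DPSGD. The factor is expressed through an assumed auto-correlation inequality for the gradients. However, the filter chooses the iterates and the iterates determine the gradients, so changing the filter also changes the auto-correlation. Higher filter orders also cost memory. This leaves a basic question:

> *With assumptions on the loss alone, how large is the gain of the best filter, and what order does it need?*

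We answer both parts exactly. Our **contributions** are as follows.

- **An optimal filter.** We give a first-order filter whose constant is strictly below that of DPSGD, with no assumption on the gradient spectrum (Theorem 1). The proof compares runs whose noise agrees up to a random time and is independent afterwards.
- **A matching lower bound for every order.** For every stable filter we construct a loss on which, under isotropic Gaussian noise, all iterates have a large gradient (Theorem 2). The proof finds a worst-case gradient spectrum by duality and a Wiener–Hopf factorization.
- **The exact privacy-utility constant.** The two bounds coincide (Theorem 3). Under smoothness alone, filtering gains about $2.8\%$. The gain is unbounded as the negative curvature becomes weaker, whereas heavy-ball momentum never gains anything.

## 2 Preliminaries

### 2.1 Notations & assumptions

We minimize $F(x)=\frac1N\sum_{i=1}^N f(x;\xi_i)$ over $\mathbb R^d$, starting from $x_0$ with $F(x_0)-\inf F\le\Delta$. At step $t$ the optimizer sees $y_t=g_t+w_t$, where $g_t=\nabla F(x_t)$. Let $\mathcal F_t$ be the $\sigma$-field generated by $w_0,\dots,w_{t-1}$.

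**A1 (Curvature).** $F$ is differentiable, $L,\ell>0$, and for all $x,x'$,
$$-\tfrac\ell2\|x'-x\|^2\le F(x')-F(x)-\langle\nabla F(x),x'-x\rangle\le\tfrac L2\|x'-x\|^2 .$$

**A2 (Noise).** $\mathbb E[w_t\mid\mathcal F_t]=0$ and $\mathbb E\|w_t\|^2\le\sigma^2$.

**A3 (Bounded gradient).** $\|\nabla f(x;\xi)\|\le G$ for all $x,\xi$.

The case $\ell=L$ of A1 is ordinary $L$-smoothness. A2 covers both privacy noise and sampling noise. A3 is used only in Theorem 3, where it makes clipping at level $G$ inactive.

Set $\kappa=L/\ell$ and $\alpha=1/(1+\kappa)$. Let $v>\sqrt3$ be the root of $v^3-3v=2\kappa$, and define
$$\Gamma(\kappa)=\frac{3v+5}{(v+2)^{3/2}}.\tag{1}$$
For a function $f$ analytic on the closed unit disc, $\|f\|^2$ denotes the mean of $|f|^2$ over the unit circle. It equals the sum of the squared moduli of the Taylor coefficients.

### 2.2 DPSGD with a linear filter

The update of Zhang et al. (2024), with buffers initialized at zero, is
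$$m_t=-\sum_{i=1}^{n_a}a_im_{t-i}+\sum_{i=0}^{n_b}b_iy_{t-i},\qquad x_{t+1}=x_t-\eta\, m_t/c_t .\tag{2}$$
Writing $\zeta$ for the unit delay, the transfer function is
$$H(\zeta)=\frac{\sum_i b_i\zeta^i}{1+\sum_i a_i\zeta^i}=\sum_{i\ge0}H_i\zeta^i .$$
We allow either $c_t=1$ or the bias correction $c_t=\sum_{i\le t}H_i$, assumed nonzero.

**Definition 1.** A *design* is a choice of real filter coefficients, step size $\eta>0$ and option for $c_t$. It is *admissible* if $H(1)=1$ and neither $1+\sum_i a_i\zeta^i$ nor $R(\zeta):=1-\zeta+\eta L\zeta H(\zeta)$ vanishes on $|\zeta|\le1$.

Thus the filter has unit gain and is stable, and the optimizer is stable on $\frac L2\|x\|^2$. The order and the signs of the coefficients are unrestricted.

For privacy, let $y_t$ be the full-batch average of the gradients clipped at $G$, plus $\mathcal N(0,\sigma_{\rm DP}^2I_d)$ noise with $\sigma_{\rm DP}=2G\sqrt T/(N\mu_{\rm DP})$. Then $T$ steps of (2) are $\mu_{\rm DP}$-Gaussian DP (Dong et al., 2022). In particular they are $(\epsilon,\delta)$-DP with $\epsilon=\mu_{\rm DP}^2/2+\mu_{\rm DP}\sqrt{2\ln(1/\delta)}$. Under A3, assumption A2 holds with
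$$\sigma^2=\beta^2T,\qquad \beta:=\frac{2G\sqrt d}{N\mu_{\rm DP}}.\tag{3}$$

### 2.3 Related work

**Filters for private training.** DOPPLER was followed by the Kalman-filter method DiSK (Zhang et al., 2025) and by FIBER (Dm et al., 2026). DiSK assumes smooth per-sample losses, uses two gradient evaluations per step, and improves the upper bound of DPSGD by a problem-dependent constant. We know of no earlier determination of the best worst-case performance in the class (2).

**Non-convex SGD.** The analysis of Ghadimi and Lan (2013) gives, for $\eta L<2$,
$$\frac1T\sum_{t<T}\mathbb E\|g_t\|^2\le\Big(1-\frac{\eta L}2\Big)^{-1}\Big(\frac{\Delta}{\eta T}+\frac{\eta L\sigma^2}2\Big).\tag{4}$$
After tuning, the leading term is $\sqrt2\,\sigma\sqrt{L\Delta/T}$. Drori and Shamir (2020) prove a lower bound with constant $1/2$ for SGD with adaptive steps and aggregation. Arjevani et al. (2023) show that the rate is optimal up to constants among all algorithms. Both of these lower bounds use specially constructed noise. Wang et al. (2024) show that momentum has little effect at small step sizes. For $\ell\ll L$, multi-stage methods that regularize and average have a leading term that depends on $\ell$ instead of $L$, up to logarithms (Allen-Zhu, 2018). They are not of the form (2).

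**Exact worst-case analysis.** Lemmas 1 and 2 below are forms of the interpolation results of Taylor et al. (2017) and Rotaru et al. (2022). Rubbens et al. (2025) apply interpolation conditions across noise realizations. The dual variables in our lower bound are Zames–Falb multipliers (Zames and Falb, 1968; Lessard et al., 2016). Rotating trajectories have served as hard instances for deterministic heavy-ball (Goujaud et al., 2023; Hernanz, 2026). Our upper bound uses an averaged lower model, as in the estimate sequences of Nesterov (2004).

## 3 A closed-loop perspective

This section motivates the quantities in the theorems. Suppose that near $x_t$ the loss is a bowl $\phi_t+\frac L2\|x-z_t\|^2$ whose center $z_t$ moves with $t$. Up to initial conditions, (2) gives
$$g=-LS\,z-(1-S)\,w,\qquad S(\zeta):=\frac{1-\zeta}{R(\zeta)}.$$
The gradient is therefore a tracking error plus a noise term of power $\|1-S\|^2\sigma^2$.

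The bowls must fit together into one function satisfying A1, and this forces their heights $\phi_t$ to fall as the center moves. Since $S(0)=1$ and $S(1)=0$, there is $r\in(0,1)$ with
$$S(r)=\alpha .$$
The number $1/r$ is a growth factor of the optimizer on the concave quadratic $-\frac\ell2\|x\|^2$. The critical motion turns out to be one whose velocity has auto-correlation $r^{|t-s|}$. Per unit of height lost, it produces squared tracking error $L\Lambda$, where
$$\Lambda:=\frac{2(1-r)^2}{\alpha}\Big\|\frac{S}{(1-\zeta)(1-r\zeta)}\Big\|^2 .\tag{5}$$
A filter can trade $\Lambda$ against $\|1-S\|^2$, but we will show that their product is always at least $\Gamma(\kappa)^2/4$.

## 4 The proposed filter

Define
$$a=\frac{v^2+v-1}{v+2},\qquad b=\frac{(v-1)(v+2)}2,\qquad k=\frac{(v+1)(v^2-3)}{v+2}.$$
For a small bandwidth $h>0$, we run (2) with $c_t=1$, $n_a=n_b=1$ and
$$a_1=-(1-ha),\qquad b_0=\frac ab,\qquad b_1=-(1-hb)\frac ab,\qquad \eta=\frac{hkb}{aL}.\tag{6}$$
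For $L$-smooth losses we have $v=2$, and the update reads
$$m_t=\big(1-\tfrac54h\big)m_{t-1}+\tfrac58\big(y_t-(1-2h)y_{t-1}\big),\qquad x_{t+1}=x_t-\tfrac{6h}{5L}m_t .$$

The design is admissible for small $h$. Indeed, the zeros of $R$ are $\zeta=1/(1+hs)$ with $s^2+(a+k)s+kb=0$, and these $s$ have negative real part.

**Connection to momentum.** The output $m_t$ is a convex combination of $y_t$ and an exponential moving average. The filter is thus a particular tuning of quasi-hyperbolic momentum (Ma and Yarats, 2019), and it needs one buffer. Its gain is $1$ at frequency zero and levels off near $a/b<1$ at high frequencies.

## 5 Theoretical analysis

### 5.1 Convergence analysis

**Theorem 1 (Convergence).** *Assume A1 and A2. There is $C$, depending only on $\kappa$, such that the following holds whenever $h\le1/C$ and $hT\ge C$. Put $M=\lceil\sqrt{T/h}\rceil$ and $\tilde h=hk\sqrt{v+2}/2$. Then the design (6) satisfies*
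$$\frac1{T-2M}\sum_{t=M}^{T-M-1}\mathbb E\|\nabla F(x_t)\|^2\le\Big(1+Ch+\frac C{\sqrt{hT}}\Big)\frac{\Gamma(\kappa)}2\Big(\frac{L\Delta}{\tilde hT}+\tilde h\sigma^2\Big).$$

The proof is in Appendix B. For fixed $L,\ell,\Delta,\sigma$, the choice $\tilde h=\sqrt{L\Delta/(\sigma^2T)}$ gives the bound $(\Gamma(\kappa)+o(1))\,\sigma\sqrt{L\Delta/T}$ as $T\to\infty$.

### 5.2 A lower bound for all filters

**Theorem 2 (Lower bound).** *Fix $L,\ell$, an admissible design, $\tau>0$ and $\varepsilon\in(0,1)$. There are $T_0,d_0$ with the following property. Let $T\ge T_0$, $d\ge d_0\ln T$ and $\sigma^2T=\tau^2L\Delta>0$, and let the $w_t\sim\mathcal N(0,\frac{\sigma^2}dI_d)$ be independent. Then some $F:\mathbb R^d\to[0,\Delta]$ satisfies A1 and $\|\nabla F\|^2\le2L\Delta$, and with probability at least $1-1/T$,*
$$\min_{0\le t\le T}\|\nabla F(x_t)\|^2\ge(1-\varepsilon)\Big(\max\Big\{\Lambda,\frac1{\eta L}\Big\}\frac{L\Delta}T+\|1-S\|^2\sigma^2\Big)\ge(1-\varepsilon)\,\Gamma(\kappa)\,\sigma\sqrt{\frac{L\Delta}T}.$$
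*For SGD and heavy-ball momentum, that is, $H=(1-\beta_1)/(1-\beta_1\zeta)$ with $0\le\beta_1<1$, one may replace $\Gamma(\kappa)$ by $\sqrt2$.*

The proof is in Appendix C. The bound holds for all iterates at once, so it applies to every rule for selecting one of them.

### 5.3 Privacy-utility trade-off

As in Theorem 3 of Zhang et al. (2024), we fix the design and let the number of steps grow like $1/\beta$. Take $T=\lfloor\tau\sqrt{L\Delta}/\beta\rfloor$, where $\tau>0$ is a tuning constant. Let $\mathcal R$ be the supremum of $\min_{t\le T}\mathbb E\|\nabla F(x_t)\|^2$ over all instances that satisfy A1 and A3 and have initial gap at most $\Delta$.

**Theorem 3 (Exact trade-off).** *Fix $L,\ell,\Delta$ and $G\ge\sqrt{2L\Delta}$. Let $N,d,\mu_{\rm DP}$ vary so that $\beta\to0$ and $d/\ln(1/\beta)\to\infty$. Then*
$$\inf\,\liminf\frac{\mathcal R}{\beta\sqrt{L\Delta}}=\inf\,\limsup\frac{\mathcal R}{\beta\sqrt{L\Delta}}=\Gamma(\kappa),$$
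*where the infima run over $\tau$ and all admissible designs. The first-order designs (6) give the same value. Over DPSGD designs, or over heavy-ball designs, the value is $\sqrt2$.*

*Proof.* For the upper bound, apply Theorem 1 with $\tau=1/\tilde h$. By (3), the upper limit is at most $(1+Ch)\Gamma(\kappa)$. Now let $h\to0$. For DPSGD, use (4) with $\tau=\sqrt2/(\eta L)$ and let $\eta\to0$.

For the lower bounds, apply Theorem 2 with gap $\Delta'=\beta^2T^2/(\tau^2L)$. It satisfies $\Delta'\le\Delta$ and $\Delta'\to\Delta$. Take every per-sample loss equal to the resulting $F$, so that A3 holds. ∎

### 5.4 Impact of the filter

The function $\Gamma$ is strictly decreasing. It tends to $\sqrt2$ as $\kappa\to0$, and $\Gamma(\kappa)\sim3(2\kappa)^{-1/6}$ as $\kappa\to\infty$.

| $\kappa=L/\ell$ | $\to0$ | $1$ | $161$ | $1351$ | $19601$ |
|---|---|---|---|---|---|
| $\Gamma(\kappa)$ | $\sqrt2$ | $11/8$ | $26/27$ | $47/64$ | $107/216$ |
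| Ratio to DPSGD | $1$ | $0.972$ | $0.681$ | $0.519$ | $0.350$ |

- **The gain comes from the lower curvature bound.** It disappears as $\ell\to\infty$, so the descent lemma alone cannot certify any gain.
- **Weak negative curvature changes the scaling.** The best filter replaces $L$ in the DPSGD bound by a quantity of order $L^{2/3}\ell^{1/3}$.
- **The burn-in in Theorem 1 is needed.** Consider $\frac L2\|x\|^2$ with gap $\Delta$ and $c_t=1$, and put $U=S/(1-\zeta)$. The average over all iterates is asymptotically $2\|U\|^2L\Delta/T+\|1-S\|^2\sigma^2$. The Taylor coefficients of $U$ satisfy $1=\sum_{t\ge1}(U_{t-1}^2-U_t^2)\le2\|U\|\,\|1-S\|$. This average is therefore asymptotically at least $\sqrt2\,\sigma\sqrt{L\Delta/T}$.

## 6 Conclusion and discussion

Low-pass filtering improves the worst-case privacy-utility trade-off of DPSGD without any assumption on the gradient spectrum. The best possible improvement is the factor $\Gamma(\kappa)/\sqrt2$, and one buffer suffices. This agrees with the observation of Zhang et al. (2024) that first-order filters were enough in their CIFAR-10 experiments.

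**Limitations.** The lower bound fixes the design before the horizon grows, and $T_0,d_0$ depend on the design. It concerns gradients at the iterates, with clipping inactive. It does not cover averaged outputs, time-varying or nonlinear optimizers, or correlated noise. The optimal tuning requires $L$ and $\ell$. The results are worst-case statements, and gains on particular losses can be larger.

## Appendix A. Additional background

In all appendices we rescale so that $L=1$ and $\ell=1/\kappa$, and translate so that $x_0=0$. Auxiliary symbols in Appendices B and C are local to each. The definition of $v$ gives
$$\kappa=\frac{v(v^2-3)}2,\qquad\alpha=\frac2{(v-1)^2(v+2)}.$$
For a point $x$ with gradient $g$, put
$$z=x-g,\qquad p=x+\kappa g,\qquad\Phi(x)=F(x)-\tfrac12\|g\|^2,\qquad\Psi(x)=F(x)+\tfrac\kappa2\|g\|^2 .$$
Then $x=\alpha p+(1-\alpha)z$ and $\Psi(x)-\Phi(x)=\frac\alpha2\|p-z\|^2$.

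**Lemma 1.** *Under A1, $\Phi\ge\inf F$, and for all $x,x'$,*
$$D(x',x):=\Phi(x')+\tfrac\alpha2\|z'-p\|^2-\Psi(x)\ge0 .$$
*Moreover $D(x,x)=0$.*

*Proof.* A1 says that for every $u$,
$$\Psi(x)-\tfrac\ell2\|u-p\|^2\le F(u)\le\Phi(x')+\tfrac12\|u-z'\|^2.$$
Take $u=z'$ for the first claim and $u=\alpha p+(1-\alpha)z'$ for the second. The third is the identity above. ∎

**Lemma 2.** *Given $z_0,\dots,z_T\in\mathbb R^d$ and $\phi_0,\dots,\phi_T\ge0$, define*
$$\psi(p)=\min\Big\{\Delta,\ \min_t\big(\phi_t+\tfrac\alpha2\|p-z_t\|^2\big)\Big\},\qquad F(x)=\max_p\big(\psi(p)-\tfrac\ell2\|x-p\|^2\big).$$
*Then $F$ satisfies A1, $0\le F\le\Delta$ and $\|\nabla F\|^2\le2\Delta$. If the piece with index $t$ attains the minimum defining $\psi$ at $p=z_t+(x-z_t)/\alpha$, then $\nabla F(x)=x-z_t$.*

*Proof.* The function $\omega=\frac\ell2\|\cdot\|^2-\psi$ is a maximum of $(\ell-\alpha)$-strongly convex functions. Hence $F(x)+\frac\ell2\|x\|^2=\omega^*(\ell x)$ is convex, and its gradient is Lipschitz with constant $\ell^2/(\ell-\alpha)=1+\ell$. This is A1.

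Clearly $0\le\psi\le F\le\Delta$. The gradient bound then follows from $\Phi\ge0$.

Finally, the stated $p$ maximizes $\phi_t+\frac\alpha2\|p-z_t\|^2-\frac\ell2\|x-p\|^2$. This function dominates the objective defining $F(x)$ and equals it at $p$. So $p$ is the maximizer defining $F(x)$, and $\nabla F(x)=\ell(p-x)=x-z_t$. ∎

## Appendix B. Proof of Theorem 1

Assume $\inf F=0$. Constants in $O(\cdot)$ depend only on $\kappa$. Write $z_t,p_t,\Phi_t,\Psi_t$ for the quantities of Appendix A at $x_t$. All vectors below are square integrable, by A1 and A2.

### B.1 Two forms of the update

Put
$$\gamma=\frac{v^2-1}v,\qquad u=\frac k\kappa=\frac{2(v+1)}{v(v+2)},\qquad j=\frac{kv(v+1)}2 .$$
Direct substitution gives
$$\begin{gathered}\gamma-a=1-u=\frac{v^2-2}{v(v+2)}>0,\qquad ub=\gamma,\qquad j=k+\gamma\kappa=\kappa(1+a),\\ (\gamma-a)j=k(b-a),\qquad\kappa+a=\frac{(v^2-2)(v+1)^2}{2(v+2)},\qquad\frac{\alpha(b-\gamma)}u=\frac{v^2-2}{2(v^2-1)}\in(0,1).\end{gathered}\tag{7}$$
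Let $\rho_+=1+h$, $\rho_-=1-h\gamma$ and $\rho_b=1-hb$. For small $h$ we have $0<\rho_b<\rho_-<1$.

The design (6) has $\eta H=hk(1-\rho_b\zeta)/(1-(1-ha)\zeta)$. By (7), it is realized by
$$x_{t+1}=x_t+h(\gamma-a)e_t-hky_t,\qquad e_{t+1}=(1-ha)e_t-hjy_t,\qquad e_0=0.\tag{8}$$
Put $\tilde p_t=x_t+\kappa y_t=p_t+\kappa w_t$ and $q_t=x_t-e_t$. Then (8) gives
$$q_{t+1}=\rho_-q_t+h\gamma\tilde p_t .\tag{9}$$

For the second form, extend all sequences by zero to $t<0$. Substitute $ky=u(\tilde p-x)$ in $(1-\zeta)x=-\eta\zeta Hy$. By (7),
$$(1-\rho_+\zeta)(1-\rho_-\zeta)x=-hu\,\zeta(1-\rho_b\zeta)\tilde p .$$
Equivalently, $\sum_{s<t}\rho_+^{t-1-s}\tilde p_s=-(Qx)_t/(hu)$, where
$$(Qx)_t=x_t-h(b-\gamma)\sum_{s<t}\rho_b^{t-1-s}x_s .$$
Inserting $x=\alpha p+(1-\alpha)z$ yields
$$\sum_{s<t}\rho_+^{t-1-s}\big(\kappa w_s+\lambda_{t-1-s}\,p_s\big)+\frac\alpha{hu}p_t=-\frac{1-\alpha}{hu}(Qz)_t,\tag{10}$$
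where $\lambda_n=1-\frac{\alpha(b-\gamma)}u(\rho_b/\rho_+)^n\in[0,1]$.

### B.2 A noisy lower model

Define random concave quadratics by $\mathcal M_0(z)=-\frac\alpha2\|z\|^2$ and
$$\mathcal M_{t+1}(z)=\rho_-\mathcal M_t(z)+h\gamma\Big[\Psi_t-\tfrac\alpha2\|z-p_t\|^2+\alpha\kappa\langle w_t,z-p_t\rangle\Big].\tag{11}$$
Put $U_t=\mathbb E[\Phi_t-\mathcal M_t(z_t)]$. Without noise, Lemma 1 gives $U_t\ge0$. With noise, the terms $\langle w_s,z_t\rangle$ do not have mean zero, because $z_t$ depends on the past noise. The next lemma shows that the inequality survives after averaging over time.

**Lemma 3.** *If $\omega_1,\omega_2,\ldots\ge0$ is finitely supported and $\omega_{t+1}\le(1+h)\omega_t$, then $\sum_t\omega_tU_t\ge0$.*

*Proof.* Unroll (11). Since $\Phi_t-\mathcal M_0(z_t)\ge0$ and $\mathbb E\langle w_s,p_s\rangle=0$,
$$U_t\ge h\gamma\sum_{s<t}\rho_-^{t-1-s}\,\mathbb E\big[D(x_t,x_s)-\alpha\kappa\langle w_s,z_t\rangle\big].\tag{12}$$

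Write $\partial_iX=\mathbb E[X\mid\mathcal F_{i+1}]-\mathbb E[X\mid\mathcal F_i]$, and let $n\le s\le t$. Conditionally on $\mathcal F_n$, draw $x'$ from the law of $x_t$, and independently draw $x$ from the law of $x_s$. Lemma 1 gives $\mathbb ED(x',x)\ge0$. The only term of $D$ that couples its two arguments is $-\alpha\langle z',p\rangle$. Therefore
$$\mathbb ED(x_t,x_s)\ge-\alpha\,\mathbb E\Big[\langle z_t,p_s\rangle-\big\langle\mathbb E[z_t|\mathcal F_n],\mathbb E[p_s|\mathcal F_n]\big\rangle\Big]=-\alpha\sum_{i=n}^{s-1}\mathbb E\langle\partial_iz_t,\partial_ip_s\rangle .$$
Put $\vartheta=\rho_-/\rho_+$, and average over a random $n\in\{0,\dots,s\}$ with $\Pr[n\le i]=\vartheta^{s-i}$:
$$\mathbb ED(x_t,x_s)\ge-\alpha\sum_{i<s}\vartheta^{s-i}\,\mathbb E\langle\partial_iz_t,\partial_ip_s\rangle .\tag{13}$$

We use (13) in two ways. For $s<t$, its left side is nonnegative, so we may multiply its right side by $\lambda_{t-1-s}\in[0,1]$. For $s=t$, its left side is zero, so
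$$\sum_{i<t}\vartheta^{t-1-i}\,\mathbb E\langle\partial_iz_t,\partial_ip_t\rangle\ge0.$$
Note also that $\rho_-^{t-1-s}\vartheta^{s-i}=\vartheta^{t-1-i}\rho_+^{t-1-s}$, and that $\partial_iw_s$ equals $w_s$ for $i=s$ and vanishes otherwise. Hence (12), followed by (10), gives
$$\begin{aligned}U_t&\ge-h\gamma\alpha\sum_{i<t}\vartheta^{t-1-i}\,\mathbb E\Big\langle\partial_iz_t,\ \partial_i\Big[\sum_{s<t}\rho_+^{t-1-s}(\kappa w_s+\lambda_{t-1-s}p_s)+\frac\alpha{hu}p_t\Big]\Big\rangle\\&=\frac{\gamma\alpha(1-\alpha)}u\sum_{i<t}\vartheta^{t-1-i}\,\mathbb E\big\langle\partial_iz_t,(Q\partial_iz)_t\big\rangle .\end{aligned}$$

Fix $i$ and put $Z_t=\partial_iz_t$, which vanishes for $t\le i$. The weights $\Omega_t=\omega_t\vartheta^t$ are nonincreasing, so for $1\le s<t$,
$$\Omega_t\langle Z_t,Z_s\rangle\le\tfrac12\Omega_t\|Z_t\|^2+\tfrac12\Omega_s\|Z_s\|^2.$$
The kernel of $I-Q$ is nonnegative and has total mass $(b-\gamma)/b<1$. Thus $\sum_t\Omega_t\langle Z_t,(QZ)_t\rangle\ge0$. Multiply by $\vartheta^{-1-i}$, take expectations and sum over $i$. ∎

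### B.3 The potential

Put $K_t=\mathbb E\|g_t\|^2+\mathbb E\|e_t\|^2$. From (8), A1 and A2,
$$\begin{aligned}\mathbb E[F(x_{t+1})-F(x_t)]&\le h\,\mathbb E\big[(\gamma-a)\langle e_t,g_t\rangle-k\|g_t\|^2\big]+\tfrac{h^2k^2}2\mathbb E\|w_t\|^2+O(h^2)K_t,\\ \tfrac12\mathbb E\big[\|e_{t+1}\|^2-\|e_t\|^2\big]&\le-h\,\mathbb E\big[j\langle e_t,g_t\rangle+a\|e_t\|^2\big]+\tfrac{h^2j^2}2\mathbb E\|w_t\|^2+O(h^2)K_t .\end{aligned}\tag{14}$$
Adding $(\gamma-a)/j$ times the second line to the first cancels the cross term. Telescoping gives, for small $h$, the crude bounds
$$\mathbb EF(x_t)\le\Delta+O(h^2\sigma^2t),\qquad h\sum_{t<T}K_t=O(\mathcal E),\qquad\text{where }\mathcal E:=\Delta+h^2\sigma^2T.\tag{15}$$

The bracket in (11) equals $\Psi_t+\frac{\alpha\kappa^2}2\|w_t\|^2-\frac\alpha2\|z-\tilde p_t\|^2$. By (9), we therefore have $\mathcal M_t(z)=\varphi_t-\frac\alpha2\|z-q_t\|^2$, with $\varphi_0=0$ and
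$$\varphi_{t+1}=\rho_-\varphi_t+h\gamma\Big(\Psi_t+\tfrac{\alpha\kappa^2}2\|w_t\|^2-\tfrac\alpha2\rho_-\|\tilde p_t-q_t\|^2\Big).$$
Now use $z_t-q_t=e_t-g_t$, $\ p_t-q_t=e_t+\kappa g_t$ and
$$\mathbb E[\Psi_t-\varphi_t]=U_t+\tfrac\alpha2\mathbb E\big[\|p_t-z_t\|^2-\|z_t-q_t\|^2\big].$$
Dropping the nonnegative term $\frac\alpha2h^2\gamma^2\mathbb E\|p_t-q_t\|^2$, we obtain
$$\mathbb E[\varphi_{t+1}-\varphi_t]\ge h\gamma U_t-h\gamma\alpha\,\mathbb E\langle e_t-g_t,\,e_t+\kappa g_t\rangle+\tfrac\alpha2h^2\gamma^2\kappa^2\,\mathbb E\|w_t\|^2 .\tag{16}$$

Define $V_t=\mathbb E\big[AF(x_t)-\Theta\varphi_t+\frac B2\|e_t\|^2\big]$, where
$$A=(v+1)^3,\qquad\Theta=(v-1)(v^2+v-1),\qquad B=\frac{2(v+1)}v .$$
Then $A-\Theta=v(3v+5)$. Combining (14) and (16) bounds $V_{t+1}-V_t$, with the following coefficients by (7).

| Term | Coefficient |
|---|---|
| $h\,\mathbb E\Vert e_t\Vert^2$ | $\Theta\gamma\alpha-Ba=0$ |
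| $h\,\mathbb E\langle e_t,g_t\rangle$ | $A(\gamma-a)+Ba(\kappa-1)-Bj=A(\gamma-a)-B(\kappa+a)=0$ |
| $-h\,\mathbb E\Vert g_t\Vert^2$ | $Ak+Ba\kappa=k(A+v^2+v-1)=kv(v+2)^2$ |
| $\frac{h^2}2\mathbb E\Vert w_t\Vert^2$ | $Ak^2+Bj^2-\Theta\alpha\gamma^2\kappa^2=\frac12k^2(v+2)(A-\Theta)$ |

Hence
$$V_{t+1}-V_t\le-h\gamma\Theta U_t-hkv(v+2)^2\,\mathbb E\|g_t\|^2+\tfrac14h^2k^2(v+2)(A-\Theta)\sigma^2+O(h^2)K_t .\tag{17}$$
The definition of $U_t$ also gives
$$V_t=(A-\Theta)\,\mathbb EF(x_t)+\Theta U_t+O(K_t).\tag{18}$$

### B.4 Summation

Let
$$\pi_t=\min\Big\{\frac{t+1/h}M,\ 1,\ \frac{(T-t)_+}M\Big\},\qquad\chi_t=h\gamma\sum_{n\ge0}\rho_-^n\,\pi_{t+1+n}.$$
The sequence $\pi$ is $1/M$-Lipschitz, is nonincreasing from $t=M$ on, and satisfies $\pi_{t+1}\le(1+h)\pi_t$. Consequently:

- $0\le\chi_t\le1$, $\ \chi_{T-1}=0$ and $|\chi_t-\pi_t|\le1/(h\gamma M)$;
- $|\chi_t-\chi_{t-1}|\le1/M$, and $\chi_t\le\chi_{t-1}$ for $t\ge M$;
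- $h\gamma\chi_t-(\chi_t-\chi_{t-1})=h\gamma\pi_t$.

Multiply (17) by $\chi_t$ and sum over $t<T$. Summation by parts turns the left side into
$$-\chi_0V_0-\sum_{t=1}^{T-1}(\chi_t-\chi_{t-1})V_t.$$
Insert (18), and use $U_0\ge0$, $V_0\le A\Delta$ and $F\ge0$:
$$\begin{aligned}hkv(v+2)^2\sum_t\chi_t\,\mathbb E\|g_t\|^2\le{}&(A-\Theta)\Big(\max_{t\le M}\mathbb EF(x_t)+\tfrac14h^2k^2(v+2)\sigma^2T\Big)\\&-h\gamma\Theta\sum_{t\ge1}\pi_tU_t+\chi_0A\Delta+O\Big(h^2+\frac1M\Big)\sum_{t<T}K_t .\end{aligned}$$
By Lemma 3, the term containing $U_t$ is nonpositive. By (15) and $\chi_0=O(1/(hM))$, the right side is at most
$$v(3v+5)\Big(\Delta+\tfrac14h^2k^2(v+2)\sigma^2T\Big)+O\Big(h+\frac1{hM}+\frac MT\Big)\mathcal E .$$
For $M\le t<T-M$ we have $\chi_t\ge1-1/(h\gamma M)$. Both $1/(hM)$ and $M/T$ are $O((hT)^{-1/2})$. So, up to a factor $1+O(h+(hT)^{-1/2})$, the average in Theorem 1 is at most
$$\frac{3v+5}{(v+2)^2}\,\frac\Delta{hkT}+\frac{3v+5}{4(v+2)}\,hk\sigma^2=\frac{\Gamma(\kappa)}2\Big(\frac\Delta{\tilde hT}+\tilde h\sigma^2\Big).\qquad∎$$

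## Appendix C. Proof of Theorem 2

Rescaling $x$ and $F$, we may also assume $\sigma=1$. Put $J=\Delta/T=\tau^{-2}$. By admissibility, $S$ is analytic on the closed unit disc, and its only zero there is $\zeta=1$. Fix any $r\in(0,1)$ with $S(r)=\alpha$.

### C.1 A worst-case spectrum

Identify $\mathbb C$ with $\mathbb R^2$. In steady state, a pure tone $g_t=\zeta^{-t}$ with $|\zeta|=1$ moves the centers $z_t=x_t-g_t$ according to $z_t-z_{t-1}=-R(\zeta)\zeta^{-t}$. For an integer lag $\delta$, define
$$Q_\delta(\zeta)=-\langle g_t,z_{t+\delta}-z_t\rangle+\tfrac\alpha2\|z_{t+\delta}-z_t\|^2 .$$
This is independent of $t$ and continuous in $\zeta$. For $\zeta\ne1$ we may take $z_t=-\zeta^{-t}/S(\zeta)$. Therefore
$$Q_\delta(\zeta)=\frac{\operatorname{Re}\big[(\alpha-S(\zeta))(1-\zeta^\delta)\big]}{|S(\zeta)|^2}\quad(\zeta\ne1),\qquad Q_\delta(1)=\eta\delta+\tfrac\alpha2\eta^2\delta^2 .\tag{19}$$
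Let $\bar\Lambda=\max\{\Lambda,1/\eta\}$.

**Lemma 4.** *For every $n\ge1$ there are a finitely supported probability measure $\mu$ on the unit circle and a number $J_0\in[0,1/\bar\Lambda]$ such that $\int Q_\delta\,d\mu\ge\delta J_0$ for all $0<|\delta|\le n$.*

*Proof.* If $\bar\Lambda=1/\eta$, take the point mass at $1$ and $J_0=\eta$. So let $\bar\Lambda=\Lambda$, and suppose that the claim fails.

The convex hull of the vectors $(Q_\delta(\zeta)-\delta J_0)_{0<|\delta|\le n}$, over $|\zeta|=1$ and $0\le J_0\le1/\Lambda$, is then a compact set that misses the nonnegative orthant. By strict separation there are weights $\nu_\delta\ge0$ with
$$\sum_\delta\nu_\delta\big(Q_\delta(\zeta)-\delta J_0\big)<0\qquad\text{for all such }\zeta,J_0 .$$
By compactness we may perturb the weights to be strictly positive. Normalize them to sum to one.

Taking $\zeta=1$ and $J_0=0$ shows that $\bar\delta:=-\sum_\delta\delta\nu_\delta>0$. Put $\Omega(\zeta)=1-\sum_\delta\nu_\delta\zeta^\delta$. Taking $J_0=1/\Lambda$ gives
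$$\operatorname{Re}\big[(\alpha-S)\,\Omega\big]<-\frac{\bar\delta}\Lambda|S|^2\qquad(|\zeta|=1,\ \zeta\ne1).\tag{20}$$

Consider the random walk with step law $\nu$. The Wiener–Hopf factorization (Feller, 1971, Sections XII.3 and XVIII.3) states that, for $|\zeta|=1$,
$$\Omega(\zeta)=\big(1-G_+(\zeta)\big)\big(1-G_-(1/\zeta)\big).$$
Here $G_+$ is the possibly defective generating function of the walk's first nonnegative value after time zero. Likewise $G_-$ is that of the absolute value of its first negative value. Both are polynomials, because the steps are bounded.

The drift is negative, so $G_-(1)=1$. The linear coefficient of $G_-$ is at least $\nu_{-1}>0$, so $G_-\ne1$ elsewhere on the closed disc. Hence $(1-G_-)/(1-\zeta)$ is a polynomial with nonnegative coefficients and no zero on the closed disc. Rescale it to a polynomial $P_-$ with $P_-(1)=1$. Then $|P_-|\le1$ on the circle, and
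$$\Omega(\zeta)=(1-1/\zeta)\,P_-(1/\zeta)\,P_+(\zeta)$$
for a polynomial $P_+$ with $P_+(1)=\Omega'(1)=\bar\delta$.

Divide (20) by $|(1-\zeta)(1-r\zeta)P_-(\zeta)|^2$. The left side becomes $\operatorname{Re}\frac{f(\zeta)}{1-\zeta}$, where
$$f(\zeta)=\frac{\zeta\,(\alpha-S(\zeta))\,P_+(\zeta)}{(\zeta-r)(1-r\zeta)P_-(\zeta)} .$$
Since $S(r)=\alpha$, the function $f$ is analytic on the closed disc, and $f(0)=0$. On the circle $\operatorname{Re}\frac1{1-\zeta}=\frac12$, while the analytic function $(f-f(1))/(1-\zeta)$ has mean $-f(1)$. So the mean of the left side is
$$-\frac{f(1)}2=-\frac{\alpha\bar\delta}{2(1-r)^2}.$$
By $|P_-|\le1$ and (5), the mean of the right side is at most the same number. This contradicts the strict inequality (20). ∎

### C.2 From a spectrum to a loss

We now prove the first inequality of Theorem 2. Fix a small $\epsilon\in(0,1)$ and put
$$s^2=\frac{(1-\epsilon)J}{1/\bar\Lambda+\eta\epsilon^2}.$$
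Choose $\pi_0\ge1$ with $s^2\pi_0^2\ge s^2+\|1-S\|^2$. Below we choose $n$, then $(\mu,J_0)$ from Lemma 4, and then a large integer $M$. None of these depends on $T$.

**Step 1: a noiseless trajectory.** Let $\chi_t$ equal $0$ on $[0,M]$, rise linearly to $1$ on $[M,2M]$, and stay at $1$. Let $\pi_t$ equal $\pi_0$ on $[0,2M]$, fall linearly to $\epsilon$ on $[2M,3M]$, and stay at $\epsilon$. If $\mu$ has atoms $\zeta_i$ with masses $\mu_i$, define
$$g_t^\circ=\Big(\chi_t\,\big(\sqrt{\mu_i}\,\zeta_i^{-t}\big)_i,\ \pi_t\Big).$$
These vectors lie in a space of fixed finite dimension, and $\|g_t^\circ\|\ge1$ for all $t$.

Let $x_t^\circ$ be the output of (2) on the inputs $y_t=g_t^\circ$. Put $z_t=x_t^\circ-g_t^\circ$, and let $z_t^{\rm last}$ be its last coordinate. Define heights, up to an additive constant, by
$$\phi_t-\phi_{t-1}=\pi_t\,(z_t^{\rm last}-z_{t-1}^{\rm last})-\chi_t^2J_0 .$$
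The sequences $H_i$ and $c_t-1$ decay geometrically, and $\chi,\pi$ are $\pi_0/M$-Lipschitz. Hence, for some $\varsigma<1$,
$$z_t-z_{t-1}=-\Big(\chi_t\big(\sqrt{\mu_i}\,R(\zeta_i)\zeta_i^{-t}\big)_i,\ \eta\pi_t\Big)+O\Big(\frac1M+\varsigma^t\Big).\tag{21}$$
The constants here do not depend on $n$, $\mu$ or $M$. In particular, $\|z_t-z_{t-1}\|$, $|\phi_t-\phi_{t-1}|$ and $\|g_t^\circ\|$ are bounded independently of them.

**Step 2: the bowls fit together with a margin.** Put
$$\Sigma(t',t)=\phi_{t'}-\phi_t-\langle g_t^\circ,z_{t'}-z_t\rangle+\tfrac\alpha2\|z_{t'}-z_t\|^2 .$$
We claim that, for some $c>0$,
$$\Sigma(t',t)\ge c\,\|z_{t'}-z_t\|\qquad\text{for all }t,t'\ge0.\tag{22}$$
Write $\delta=t'-t$. There are three cases.

- *Long lags.* For large $M$, the last coordinate of (21) gives $\|z_{t'}-z_t\|\ge\eta\epsilon|\delta|/2-O(1)$. The first three terms of $\Sigma$ sum to $O(|\delta|)$. So there is $n$, independent of $\mu$ and $M$, such that $\Sigma(t',t)\ge|\delta|$ whenever $|\delta|>n$. This fixes $n$.
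- *Short lags, $0<|\delta|\le n$, with $\max\{t,t'\}>M$.* By (21), uniformly as $M\to\infty$,
$$\Sigma(t',t)=\chi_t^2\Big(\int Q_\delta\,d\mu-\delta J_0\Big)+\tfrac\alpha2\eta^2\pi_t^2\delta^2+o(1).$$
By Lemma 4, this is at least $\alpha\eta^2\epsilon^2/4$ for large $M$.
- *Both $t,t'\le M$.* Here $g^\circ$ is constant, and $\Sigma(t',t)=\frac\alpha2\|z_{t'}-z_t\|^2$ exactly. There are finitely many such pairs.

Together with $\|z_{t'}-z_t\|=O(|\delta|)$, these cases prove (22).

**Step 3: the loss.** Multiply all vectors by $s$ and all heights by $s^2$, keeping the same names. Inequality (22) persists with a new $c$. The height increments converge to $-s^2(J_0+\eta\epsilon^2)$, whose absolute value is at most $(1-\epsilon)J$. So for large $T$ we can choose the additive constant so that
$$0\le\phi_t\le(1-\epsilon/2)\Delta\qquad(0\le t\le T).$$
Embed the vectors in $\mathbb R^d$, and let $F$ be the function of Lemma 2. It does not depend on the noise.

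**Step 4: adding noise.** Let $\xi_t$ be the iterates of (2) on $\frac12\|x\|^2$, started at $0$ and driven by the noise $w_t$. Then $\xi_t\sim\mathcal N(0,\frac{\sigma_t^2}dI_d)$, where $\sigma_t$ does not depend on $d$. The coefficients of this linear recursion converge to those of a stable one, so $\sigma_t^2\to\|1-S\|^2$. We take $M$ large enough that $\sigma_t^2\ge\|1-S\|^2-\epsilon$ for all $t\ge M$.

Apply Gaussian and chi-square tail bounds, with a union bound over $O(T^2)$ events. If $d\ge d_0\ln T$ and $d_0$ is large, then with probability at least $1-1/T$, for all $t,t'\le T$,
$$\langle\xi_t,z_{t'}-z_t\rangle\le c\|z_{t'}-z_t\|,\qquad|\langle\xi_t,g_t^\circ\rangle|\le\epsilon,\qquad\big|\|\xi_t\|^2-\sigma_t^2\big|\le\epsilon .$$

On this event, we show by induction that $x_t=x_t^\circ+\xi_t$ and $\nabla F(x_t)=g_t^\circ+\xi_t$. The first identity follows from the second at earlier times, because (2) is linear.

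For the second, evaluate the pieces of $\psi$ at $p=z_t+(g_t^\circ+\xi_t)/\alpha$. Piece $t'$ exceeds piece $t$ by
$$\Sigma(t',t)-\langle\xi_t,z_{t'}-z_t\rangle\ge0.$$
Piece $t$ equals $\phi_t+\|g_t^\circ+\xi_t\|^2/(2\alpha)$. This is at most $\Delta=JT$ for large $T$, since the second term is bounded. Lemma 2 now gives $\nabla F(x_t)=x_t-z_t=g_t^\circ+\xi_t$.

Consequently, for all $t\le T$,
$$\|\nabla F(x_t)\|^2\ge\|g_t^\circ\|^2+\sigma_t^2-3\epsilon\ge s^2+\|1-S\|^2-4\epsilon ,$$
where for $t\le M$ we used the choice of $\pi_0$. Since $s^2\to\bar\Lambda J$ as $\epsilon\to0$, the first inequality of Theorem 2 follows.

### C.3 The trade-off between tracking and noise

The second inequality of Theorem 2 follows from the next lemma.

**Lemma 5.** *For every admissible design and every $J>0$, we have $\Lambda J+\|1-S\|^2\ge\Gamma(\kappa)\sqrt J$.*

*Proof.* Put $\lambda=(1-r)\sqrt{2J/\alpha}$. By the intermediate value theorem, there is $\varrho>1$ with
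$$\lambda=\frac{(\varrho-1)(\varrho-r^2)}{\sqrt\varrho\,(\varrho+r)} .$$
Let $\Pi(\zeta)=1-\frac{(1+r)^2}{\varrho+r}\zeta+\frac r\varrho\zeta^2$. On the unit circle,
$$\varrho\,|\Pi|^2=|(1-\zeta)(1-r\zeta)|^2+\lambda^2,$$
as one checks by comparing the coefficients of $\zeta^{\pm1},\zeta^{\pm2}$ and the values at $\zeta=1$.

Put $f=S\,\Pi/((1-\zeta)(1-r\zeta))$, which is analytic on the closed disc. Since $\|1-S\|^2=\|S\|^2-1$,
$$\Lambda J+\|1-S\|^2=\varrho\|f\|^2-1 .$$
We have $f(0)=1$. Also $f(r)=\alpha\theta^2$, where $\theta>0$ is given by
$$\theta^2=\frac{\Pi(r)}{(1-r)(1-r^2)}=\frac{(\varrho-r^2)^2}{\varrho(\varrho+r)(1-r)(1-r^2)} .$$
Cauchy–Schwarz on the Taylor coefficients of $f$ gives
$$\|f\|^2\ge1+\frac{1-r^2}{r^2}(\alpha\theta^2-1)^2.$$
From $1+r\le\varrho+r\le\varrho(1+r)$ we get
$$(\varrho-1)\theta\ge\frac\lambda{1-r}=\sqrt{\frac{2J}\alpha},\qquad\theta\ge\frac{\varrho-r^2}{\varrho(1-r^2)}=1+\frac{r^2(\varrho-1)}{\varrho(1-r^2)} .$$
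Therefore
$$\varrho\|f\|^2-1\ge(\varrho-1)\Big(1+\frac{(\alpha\theta^2-1)^2}{\theta-1}\Big)\ge\sqrt{\frac{2J}\alpha}\cdot\frac{\alpha^2\theta^3-2\alpha\theta+1}{\theta-1}.$$

Let $\theta_*=(v^2-1)/2$. By convexity, $\theta^3\ge3\theta_*^2\theta-2\theta_*^3$. Substitution gives
$$3\alpha^2\theta_*^2-2\alpha=2\alpha^2\theta_*^3-1=\frac{3v+5}{(v-1)(v+2)^2}.$$
So $(\alpha^2\theta^3-2\alpha\theta+1)/(\theta-1)$ is at least this common value. Multiplying it by $\sqrt{2/\alpha}=(v-1)\sqrt{v+2}$ gives $\Gamma(\kappa)$. ∎

It remains to treat SGD and heavy-ball momentum. For $H=(1-\beta_1)/(1-\beta_1\zeta)$, the variance formula for a stable AR(2) process gives
$$\|1-S\|^2=\frac{\eta(1+\beta_1)}{2(1+\beta_1)-\eta(1-\beta_1)}\ge\frac\eta2 .$$
Hence $J/\eta+\|1-S\|^2\ge\sqrt{2J}$. This completes the proof of Theorem 2. ∎
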